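# Which Message Passing Networks Survive Spectral Sparsification? A Characterization and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines when a graph can be replaced by a Spectral Sparsifier without changing the output of a Message Passing Neural Network. Guarantees are well established for Graph Convolutions, whose messages depend only on the sender. We treat messages that depend on both endpoints of an edge. For every bounded scalar message function, we characterize the worst-case error by how well the function can be approximated by the cross-covariance of two **Gaussian Processes**.

For Neural Network messages of unbounded width there is a threshold at two hidden layers. With one hidden layer, every $\varepsilon$-spectral approximation has error $O(\varepsilon\sqrt{\log(1/\varepsilon)})$. A second hidden layer of bounded Frobenius norm raises the worst-case error to $\Theta(1/\log(1/\varepsilon))$, although $O(n/\delta^2)$ sampled edges still achieve error $\delta$. If that layer is bounded only in operator norm, the error can be constant for every $\varepsilon$, and no graph with $o(n^2)$ edges can replace the complete graph.

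**Contents:** 1 Introduction · 2 Related Work · 3 Spectral Sparsification of Message Passing Layers · 4 Discussion & Conclusion · A Appendix

## 1 Introduction

Graph Convolutional Networks (Kipf & Welling, 2017) average transformed features over neighborhoods. Many later architectures compute a separate message for each edge from both of its endpoints. Examples are Message Passing Neural Networks (Gilmer et al., 2017) and the Graph Attention Networks GAT and GATv2 (Veličković et al., 2018; Brody et al., 2022). These models evaluate a network on every edge, so they have much to gain from a sparser graph.

Spectral Sparsification replaces any graph on $n$ nodes by a reweighted subgraph with $O(n/\varepsilon^2)$ edges and nearly the same Laplacian (Batson et al., 2012). It is used to speed up Graph Attention Networks (Srinivasa et al., 2020) and to motivate expanders as a substitute for full attention (Shirzad et al., 2023). The spectral guarantee, however, concerns a linear operator. To our knowledge, it has remained open which nonlinear messages it controls, and at what rate.

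In the infinite width analysis of Cobanoglu (2023), the graph enters a layer only through the covariance map $\Lambda\mapsto A\Lambda A^T$. A spectral approximation controls this map independently of the width. We show that, up to uniform approximation of the message function, this is the only mechanism by which a spectral guarantee controls a layer.

The main contributions are this characterization (Theorem 3.1), the sharp rate $\varepsilon^{2/d}$ for Lipschitz messages in dimension $d\ge3$ (Theorem 3.5), and the following bounds for networks of unbounded width. The last column counts the edges needed for error $\delta$, simultaneously for all weights and inputs, when $\delta\ge n^{-1/2}$ is below a small constant.

| Message network | Error of an $\varepsilon$-spectral approximation | Edges needed |
|---|---|---|
| One hidden layer | $\Omega(\varepsilon)$ and $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ | $\Omega(n\delta^{-2})$ and $O(n\delta^{-2}\log(1/\delta))$ |
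| Two hidden layers, Frobenius norm | $\Theta(1/\log(1/\varepsilon))$ | $\Theta(n\delta^{-2})$ |
| Two hidden layers, operator norm | $\Theta(1)$ | $\Theta(n^2)$ |

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The entrywise product is $\odot$, and $(U;V)$ stacks matrices vertically. We set $t_+=\mathrm{ReLU}(t)$ and $t_-=(-t)_+$. Throughout, $0<\varepsilon\le1/2$.

A graph is a symmetric nonnegative matrix $A\in\mathbb R^{n\times n}$, with loops allowed. Its degrees are $d_i=\sum_jA_{ij}>0$, and

$$D=\operatorname{diag}(d_i),\quad \mathcal L=D-A,\quad P=D^{-1}A,\quad \mathrm{vol}=\sum_id_i,\quad \pi_i=d_i/\mathrm{vol}.$$

A tilde marks the same quantities for a second graph $\tilde A$. For node features $X=(x_i)$ we put $\|X\|_\pi^2=\sum_i\pi_i\|x_i\|^2$.

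### 1.2 Message Passing Layers generalize Graph Convolutions

A message function $\phi$ on a feature domain $\mathcal X$ defines the layer

$$M_A(X)_i=\sum_jP_{ij}\,\phi(x_i,x_j).$$

If $\phi$ ignores its first argument, this is a Graph Convolution. We call $\tilde A$ an **$\varepsilon$-spectral approximation** of $A$ if

$$(1-\varepsilon)\mathcal L\preceq\tilde{\mathcal L}\preceq(1+\varepsilon)\mathcal L\quad\text{and}\quad(1-\varepsilon)D\preceq\tilde D\preceq(1+\varepsilon)D .$$

The second condition follows from the first when both graphs have the same loops. We study

$$\mathrm{err}=\sum_i\pi_i\|M_A(X)_i-M_{\tilde A}(X)_i\|,\qquad \omega_\phi(\varepsilon)=\sup\ \mathrm{err}.$$

The supremum runs over all graphs, all their $\varepsilon$-spectral approximations and all features in $\mathcal X$. Note that $\mathrm{err}\le\|M_A(X)-M_{\tilde A}(X)\|_\pi$. When we discuss sparsifiers that need not be spectral, an isolated node has output zero.

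## 2 Related Work

Gama et al. (2020) prove stability under operator norm perturbations for networks built from graph filters. Krishnagopal (2026) shows that Spectral Sparsification preserves the representations of polynomial-filter networks, and lists the restriction to this architecture as a limitation. In both works the nonlinearity acts on nodes.

Srinivasa et al. (2020) obtain layerwise bounds for attention by viewing it as a convolution on a reweighted graph. Cobanoglu (2023) applies Effective Resistance sampling (Spielman & Srivastava, 2011) to infinite width models and evaluates it experimentally. Neither work characterizes the message functions for which the method is valid.

The closest result for two-sided messages is due to Levie (2023). It gives Lipschitz continuity in the cut distance when $\phi$ is a finite sum of products of a sender function and a receiver function. Such sums are dense, but the constant depends on the expansion, so density alone gives no rate. Our upper bound in Theorem 3.1 uses the same separation of variables. We add the converse, and we determine the cost of the separation for Neural Networks.

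Several tools come from other fields.

- The approximate $\gamma_2$ norm and its duality are standard in communication complexity (Linial & Shraibman, 2009). That expanders fool short protocols is due to Impagliazzo et al. (1994).
- Theorem 3.3 uses moment matching as in Cai & Low (2011), and the max-norm Rademacher bound of Srebro & Shraibman (2005).
- Theorem 3.4(a) adapts Forrelation (Aaronson, 2010; Raz & Tal, 2019), in the two-party form of Girish et al. (2021).
- Theorem 3.4(b) is related to the finding of Vardi et al. (2022) that operator norms do not give width-independent sample complexity.

## 3 Spectral Sparsification of Message Passing Layers

We first treat Gaussian Process messages, because the general upper bound reduces to the same calculation.

### 3.1 Recap: Infinite Width Networks

**Lemma 3.1 (Covariance bound).** *Let $\tilde A$ be an $\varepsilon$-spectral approximation of $A$, and let $E=P-\tilde P$. Then $E\mathbf 1=0$, $\sum_j|E_{ij}|\le2$ and $\sum_i\pi_i|E_{ij}|\le4\pi_j$. For every positive semidefinite $\Lambda$,*

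$$\sum_i\pi_i(E\Lambda E^T)_{ii}\le64\varepsilon^2\sum_j\pi_j\Lambda_{jj}.\tag{1}$$

See A.1 for the proof.

A Fully-Connected Net of any depth with standard Gaussian initialization converges to a centered Gaussian Process as its width grows (Lee et al., 2018). Used as a message function on unit vectors, it has a covariance of the form $\kappa(\langle x,x'\rangle+\langle y,y'\rangle)$. The error at node $i$ then has variance $(E\Lambda E^T)_{ii}$, where $\Lambda_{jk}=\kappa(1+\langle x_j,x_k\rangle)$. By (1), for fixed features,

$$\mathbb E\,\|M_A(X)-M_{\tilde A}(X)\|_\pi^2\le64\varepsilon^2\kappa(2).$$

Thus random infinite width messages are stable at every depth. From now on the weights are arbitrary.

### 3.2 General Message Functions

**Definition 3.1 (Covariance approximation).** For a matrix $\Psi$ let

$$\gamma_2(\Psi)=\min\Big\{\max_x\|\alpha_x\|\,\max_y\|\beta_y\|\ :\ \Psi_{xy}=\langle\alpha_x,\beta_y\rangle\Big\}.$$

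Equivalently, $\gamma_2(\Psi)\le1$ means that $\Psi$ is the cross-covariance of two jointly Gaussian Processes with variances at most one. For a bounded $\phi:\mathcal X\times\mathcal X\to\mathbb R$ let

$$K_\phi(\varepsilon)=\sup_{S\subset\mathcal X\text{ finite}}\ \min_{\Psi\in\mathbb R^{S\times S}}\Big(\|\phi|_{S\times S}-\Psi\|_\infty+\varepsilon\,\gamma_2(\Psi)\Big).$$

The function $\gamma_2$ is a norm and dominates $\|\cdot\|_\infty$. Taking tensor products of factorizations gives $\gamma_2(\Psi\odot\Psi')\le\gamma_2(\Psi)\gamma_2(\Psi')$.

**Theorem 3.1 (Characterization).** *Every bounded scalar message function satisfies*

$$\tfrac17\big(K_\phi(\varepsilon)-3\varepsilon\|\phi\|_\infty\big)\ \le\ \omega_\phi(\varepsilon)\ \le\ 8K_\phi(\varepsilon).$$

*Proof sketch.* The upper bound applies (1) to the covariance of the sender process. For the lower bound, duality gives a signed matrix that correlates with $\phi$ but hardly with any cross-covariance. We build two spectrally close graphs that differ by a centered version of this matrix. The full proof is in A.2.

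The approximations in our lower bounds need not be sparse, but this is immaterial. For $\varepsilon\le1/6$, each can be replaced by a reweighted subgraph of $A$ with $O(n/\varepsilon^2)$ edges. This changes $\varepsilon$ to $3\varepsilon$ and the error by at most $2\varepsilon\|\phi\|_\infty$ (see the end of A.2).

### 3.3 Messages with One Hidden Layer

**Theorem 3.2 (One hidden layer).** *Let $\phi(x,y)=W\sigma(Ux+Vy+b)$, where $\sigma$ is any 1-Lipschitz function applied entrywise and all dimensions are arbitrary. For every $\varepsilon$-spectral approximation and all features,*

$$\|M_A(X)-M_{\tilde A}(X)\|_\pi\le17\,\varepsilon\sqrt{\log(1/\varepsilon)}\ \|W\|\,\|V\|\,\|X\|_\pi .$$

*Now consider a network $F^l_i=\rho_l(M^l_A(F^{l-1})_i)$ of such layers, with $F^0=X$. Assume that $\rho_l$ is 1-Lipschitz, $\|W_l\|\le1$ and $\|U_l\|+\|V_l\|\le1$. Its output $\tilde F^L$ on $\tilde A$ satisfies*

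$$\|F^L-\tilde F^L\|_\pi\le30\,\varepsilon\sqrt{\log(1/\varepsilon)}\ \sum_{l=0}^{L-1}\|F^l\|_\pi .$$

*Proof sketch.* Each hidden unit is an integral of threshold functions of the sender. Thresholds of very different sizes interact weakly, so only $\log(1/\varepsilon)$ scales contribute at once. The full proof is in A.3.

With the sparsifiers of Batson et al. (2012), this gives the edge bound in the first row of the table, for $\|W\|,\|V\|,\|X\|_\pi\le1$.

#### 3.3.1 Graph Attention Networks

Here and in Section 3.4, features lie in the unit ball of any dimension, and $\|U\|,\|V\|,\|b\|\le1$.

**Lemma 3.2 (ReLU scores are cross-covariances).** *On any finite set of features, $s(x,y)=w^T\mathrm{ReLU}(Ux+Vy+b)$ satisfies $\gamma_2(s)\le6\|w\|$.*

**Corollary 3.1 (GAT and GATv2).** *Let $s_{ij}=w^T\mathrm{LeakyReLU}(Ux_i+Vx_j+b)$, with $\|w\|\le B$ and negative slope in $[0,1]$. For values $\|v_j\|\le1$, every $\varepsilon$-spectral approximation changes the output*

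$$\frac{\sum_jA_{ij}e^{s_{ij}}v_j}{\sum_jA_{ij}e^{s_{ij}}}$$

*by at most $16e^{9B}\varepsilon$ in $\|\cdot\|_\pi$.*

Both are proved in A.4. The corollary requires that the edge weights of the sparsifier are kept inside the Softmax.

### 3.4 Messages with Two Hidden Layers

**Definition 3.2 (Two hidden layers).** Consider

$$\phi(x,y)=v^T\,\mathrm{ReLU}\big(W\,\mathrm{ReLU}(Ux+Vy+b)+b'\big),\qquad\|U\|,\|V\|,\|b\|,\|b'\|,\|v\|\le1 .$$

The class $\mathcal M_F$ requires $\|W\|_F\le1$. The larger class $\mathcal M_{\mathrm{op}}$ requires $\|W\|\le1$. Widths are unrestricted, and $|\phi|\le4$ in both classes.

#### 3.4.1 Bounded Frobenius Norm

**Theorem 3.3 (Logarithmic rate).**

*(a) We have $\sup_{\phi\in\mathcal M_F}\omega_\phi(\varepsilon)=\Theta(1/\log(1/\varepsilon))$. The lower bound holds with $O(\log^2(1/\varepsilon))$ units in the first hidden layer and one unit in the second.*

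*(b) Every graph has a reweighted subgraph with $O(n/\delta^2)$ edges on which $\mathrm{err}\le\delta$ for all $\phi\in\mathcal M_F$ and all features. For small $\delta$, the complete graph requires $\Omega(\min\{n^2,n/\delta^2\})$ edges.*

*Proof sketch.* Polynomials of degree $k$ approximate the outer ReLU to accuracy $O(1/k)$, at a cost of $e^{O(k)}$ in $\gamma_2$. Two Cayley graphs built from distributions with $k$ equal moments show that this is optimal. Part (b) samples edges and removes the outer ReLU by the contraction principle. The full proof is in A.6.

For this class, certifying error $\delta$ from the spectral guarantee alone requires $\varepsilon\le e^{-\Omega(1/\delta)}$. The resulting edge bound $O(n/\varepsilon^2)$ is exponentially worse in $1/\delta$ than the true one.

#### 3.4.2 Bounded Operator Norm

**Theorem 3.4 (No sparsification).** *Let $A$ be the complete graph with loops.*

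*(a) For every $\varepsilon$ there are a number of nodes $n$, an $\varepsilon$-spectral approximation of $A$, features and a $\phi\in\mathcal M_{\mathrm{op}}$ of width at most $2/\varepsilon^2$ with $\mathrm{err}\ge1/120$.*

*(b) Let $n\ge4$, and let $\tilde A$ be any graph with at most $n^2/2$ nonzero entries. There are features and a $\phi\in\mathcal M_{\mathrm{op}}$ of width $O(n^2)$ with $\mathrm{err}\ge1/16$.*

*Proof sketch.* The first hidden layer multiplies sign vectors entrywise. The second measures the size of this product in a subspace, and so collects many correlations that are individually below $\varepsilon$. The full proof is in A.7.

### 3.5 Lipschitz Messages in Fixed Dimension

The last result covers message networks of any depth through their Lipschitz constant.

**Theorem 3.5 (Lipschitz messages).** *Fix $d\ge3$ and $\mathcal X=[0,1]^d$. The supremum of $\omega_\phi(\varepsilon)$ over 1-Lipschitz $\phi:\mathcal X^2\to[-1,1]$ is $\Theta(\varepsilon^{2/d})$, with constants depending only on $d$.*

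See A.8 for the proof.

## 4 Discussion & Conclusion

A spectral guarantee controls a scalar message to the extent that the message is close to a Gaussian cross-covariance. Messages with one hidden layer and additive attention with bounded scores are stable at every width. One further ReLU unit makes the rate logarithmic, and a further layer of bounded operator norm removes the guarantee. The Gaussian Process limit of a message network is stable at every depth, so stability at random initialization does not imply stability for other weights of bounded norm.

The lower bounds on $\omega_\phi$ concern the worst case over spectral approximations. They do not say that a random sparsifier is likely to fail on a fixed network and input. We have not determined whether the factor $\sqrt{\log(1/\varepsilon)}$ in Theorem 3.2 is necessary. The optimal number of edges for $\mathcal M_{\mathrm{op}}$ at a prescribed finite width also remains open.

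## A Appendix

### A.1 Covariance Bound (Lemma 3.1)

Both $P$ and $\tilde P$ are stochastic, which gives the first two claims. We have $\sum_i\pi_iP_{ij}=\pi_j$ and

$$\sum_i\pi_i\tilde P_{ij}\le\frac{\tilde d_j}{(1-\varepsilon)\,\mathrm{vol}}\le3\pi_j ,$$

which gives the third. Next write

$$E=D^{-1}(\tilde{\mathcal L}-\mathcal L)+(\tilde D^{-1}D-I)\,D^{-1}\tilde{\mathcal L}.$$

Since $0\preceq\mathcal L\preceq2D$, the first term has operator norm at most $2\varepsilon$ on $L^2(\pi)$. The second has norm at most $\frac{\varepsilon}{1-\varepsilon}\cdot2(1+\varepsilon)\le6\varepsilon$. Hence $\|Ef\|_\pi\le8\varepsilon\|f\|_\pi$. Writing $\Lambda=\sum_rf_rf_r^T$ and summing over $r$ gives (1). ∎

### A.2 General Message Functions (Theorem 3.1)

**Upper bound.** Let $S$ be the set of features that occur, and let $\Psi_{xy}=\langle\alpha_x,\beta_y\rangle$ be an optimal factorization of any matrix $\Psi$. The contribution of $\phi-\Psi$ to the error is at most $2\|\phi-\Psi\|_\infty$. With $\Lambda_{jk}=\langle\beta_{x_j},\beta_{x_k}\rangle$,

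$$\Big|\sum_jE_{ij}\Psi_{x_ix_j}\Big|\le\|\alpha_{x_i}\|\sqrt{(E\Lambda E^T)_{ii}} .$$

By (1), the contribution of $\Psi$ is at most $8\varepsilon\gamma_2(\Psi)$. Minimizing over $\Psi$ proves the bound.

**A dual witness.** Fix a finite $S$, put $\Phi=\phi|_{S\times S}$, and let $K$ be the minimum in Definition 3.1. We may assume $K>0$. This minimum is the infimal convolution of two norms, whose dual unit ball is the intersection of the two dual balls. So there is a matrix $Q$ with

$$\langle Q,\Phi\rangle=K,\qquad\|Q\|_1\le1,\qquad\max_{\|\alpha_x\|=\|\beta_y\|=1}\sum_{x,y}Q_{xy}\langle\alpha_x,\beta_y\rangle\le\varepsilon .$$

The last maximum is a strictly feasible semidefinite program. Its dual provides $\lambda,\mu\ge0$ with $\sum\lambda_x+\sum\mu_y\le\varepsilon$ and

$$f^TQg\le\sum_x\lambda_xf_x^2+\sum_y\mu_yg_y^2\quad\text{for all }f,g.$$

Normalize $\lambda$ and $\mu$ to probability vectors $p$ and $q$. Replacing $(f,g)$ by $(\pm tf,g/t)$ and optimizing over $t$ gives

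$$|f^TQg|\le\varepsilon\,\|f\|_{L^2(p)}\|g\|_{L^2(q)}.\tag{2}$$

Set $Q'=(I-p\mathbf 1^T)\,Q\,(I-\mathbf 1q^T)$. Its row and column sums vanish, and (2) gives

$$|f^TQ'g|\le\varepsilon\sqrt{\operatorname{Var}_p(f)\operatorname{Var}_q(g)} .$$

Applying (2) to sign vectors shows that $\|Q\mathbf 1\|_1$, $\|\mathbf 1^TQ\|_1$ and $|\mathbf 1^TQ\mathbf 1|$ are at most $\varepsilon$. Therefore $\|Q'-Q\|_1\le3\varepsilon$.

**The two graphs.** Take a left and a right copy of $S$, and give each node its own element as feature. Define bipartite graphs by

$$A_{xy}=|Q'_{xy}|+p_xq_y,\qquad\tilde A_{xy}=A_{xy}+Q'_{xy}\ge0 ,$$

and discard nodes of degree zero. The two graphs have equal degrees. Their Laplacian quadratic forms at $(f,g)$ differ by $-2f^TQ'g$, and

$$2|f^TQ'g|\le\varepsilon\big(\operatorname{Var}_p f+\operatorname{Var}_q g\big)\le\varepsilon\sum_{x,y}p_xq_y(f_x-g_y)^2\le\varepsilon\sum_{x,y}A_{xy}(f_x-g_y)^2 .$$

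So $\tilde A$ is an $\varepsilon$-spectral approximation of $A$. Since $\mathrm{vol}=2(\|Q'\|_1+1)\le7$,

$$\mathrm{err}\ge\frac{|\langle Q',\Phi\rangle|}{\mathrm{vol}}\ge\frac{K-3\varepsilon\|\phi\|_\infty}{7}.$$

Taking the supremum over $S$ completes the proof. ∎

**Making the examples sparse.** De Carli Silva et al. (2016) prove the following. For positive semidefinite $r\times r$ matrices $B_e$ with sum $B$, there are weights $y_e\ge0$, of which $O(r/\varepsilon^2)$ are nonzero, with $B\preceq\sum y_eB_e\preceq(1+\varepsilon)B$.

For each edge $e$ of $\tilde A$, let $B_e$ have three diagonal blocks of size $n$. They hold the contributions of $e$ to $\tilde{\mathcal L}$, to $\tilde D$, and to the diagonal matrix with entries $\sum_j\tilde A_{ij}(\|\phi\|_\infty+\phi(x_i,x_j))$. The reweighted graph is a $3\varepsilon$-spectral approximation of $A$, and each node output moves by at most $2\varepsilon\|\phi\|_\infty$. It is a subgraph of $A$, because in all our examples $\tilde A$ is supported on the edges of $A$.

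### A.3 One Hidden Layer (Theorem 3.2)

Fix a hidden unit $k$. Put $a_i=(Ux_i+b)_k$ and $u_j=(Vx_j)_k$. Since $E\mathbf 1=0$, we may subtract $\sigma(a_i)$ from the message, and so

$$\sum_jE_{ij}\sigma(a_i+u_j)=\int_0^\infty\sigma'(a_i+t)(E\mathbf 1_{u>t})_i\,dt-\int_0^\infty\sigma'(a_i-t)(E\mathbf 1_{u<-t})_i\,dt .$$

Let $g_t=|E\mathbf 1_{u>t}|$ and $\mu(t)=\pi\{j:u_j>t\}$. The first integral is at most $\int_0^\infty g_t(i)\,dt$ in absolute value.

Each entry of $E\mathbf 1_{u>t}$ is a difference of two probabilities, so $g_t\le1$. Lemma 3.1 gives $\|g_t\|_\pi^2\le64\varepsilon^2\mu(t)$ and $\sum_i\pi_ig_t(i)\le4\mu(t)$. Hence

$$\langle g_s,g_t\rangle_\pi\le\min\Big\{4\mu(t),\ 32\varepsilon^2\Big(\frac st\mu(s)+\frac ts\mu(t)\Big)\Big\},$$

where the second bound uses the Cauchy-Schwarz and AM-GM inequalities. We use the first bound for $s<\varepsilon^2t$ and the second for $\varepsilon^2t\le s<t$. Since $\int_0^\infty2t\mu(t)\,dt=\|u_+\|_\pi^2$,

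$$\Big\|\int_0^\infty g_t\,dt\Big\|_\pi^2=2\iint_{s<t}\langle g_s,g_t\rangle_\pi\,ds\,dt\le\big(4+128\log(1/\varepsilon)\big)\varepsilon^2\|u_+\|_\pi^2 .$$

The right side is at most $134\,\varepsilon^2\log(1/\varepsilon)\|u_+\|_\pi^2$. The second integral obeys the same bound with $u_-$. The squared error of unit $k$ is therefore at most $268\,\varepsilon^2\log(1/\varepsilon)\|u\|_\pi^2$. Summing over $k$ and applying $W$ proves the first claim.

For the second claim, a perturbation $\Delta$ of the input to a layer on $\tilde A$ changes the output at node $i$ by at most

$$\|U_l\|\,\|\Delta_i\|+\|V_l\|\sum_j\tilde P_{ij}\|\Delta_j\|.$$

Since $\tilde P$ is a contraction on $L^2(\tilde\pi)$, the layer is nonexpansive in that norm. We replace $A$ by $\tilde A$ one layer at a time, starting from the last, and add the errors. Passing from the weights $d_i$ to $\tilde d_i$ and back costs a factor $\sqrt{(1+\varepsilon)/(1-\varepsilon)}\le\sqrt3$, and $17\sqrt3<30$. ∎

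### A.4 Graph Attention Networks (Lemma 3.2 and Corollary 3.1)

Put $a=Ux+b$ and $u=Vy$, so that $\|a\|\le2$ and $\|u\|\le1$. Entrywise,

$$(a+u)_+=a_++u_+-\min(a_+,u_-)-\min(a_-,u_+).$$

After taking the inner product with $w$, the first two terms have $\gamma_2$ norm at most $2\|w\|$ and $\|w\|$. For the third we use the Brownian covariance $\min(s,t)=\langle\mathbf 1_{[0,s]},\mathbf 1_{[0,t]}\rangle_{L^2}$, with

$$\alpha_x=\big(\operatorname{sgn}(w_k)|w_k|^{1/2}\mathbf 1_{[0,(a_k)_+]}\big)_k,\qquad\beta_y=\big(|w_k|^{1/2}\mathbf 1_{[0,(u_k)_-]}\big)_k .$$

Here $\|\alpha_x\|^2\le2\|w\|$ and $\|\beta_y\|^2\le\|w\|$. The fourth term is symmetric. The total is $(3+2\sqrt2)\|w\|\le6\|w\|$, which proves the lemma.

LeakyReLU is a convex combination of ReLU and the identity. So the scores satisfy $\gamma_2(s)\le6B$ and $|s_{ij}|\le3B$. The power series of the entrywise exponential gives $e^{s_{ij}}=\langle\alpha_i,\beta_j\rangle$ with $\|\alpha_i\|\le1$ and $\|\beta_j\|\le e^{6B}$.

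Write the output as $Y_i/Z_i$, where $Y_i=\sum_jP_{ij}e^{s_{ij}}v_j$ and $Z_i=\sum_jP_{ij}e^{s_{ij}}\ge e^{-3B}$. Applying (1) to the Gram matrices of $\beta_j\otimes v_j$ and of $\beta_j$ shows that $\|Y-\tilde Y\|_\pi$ and $\|Z-\tilde Z\|_\pi$ are at most $8\varepsilon e^{6B}$. Since $\|\tilde Y_i/\tilde Z_i\|\le1$,

$$\big\|Y_i/Z_i-\tilde Y_i/\tilde Z_i\big\|\le e^{3B}\big(\|Y_i-\tilde Y_i\|+|Z_i-\tilde Z_i|\big),$$

and the corollary follows. ∎

### A.5 Networks and Graphs on the Cube

Let $x=\xi/\sqrt N$ and $y=\xi'/\sqrt N$ with $\xi,\xi'\in\{\pm1\}^N$, and put $\zeta=\xi\odot\xi'$. Choose $U=V=(I;-I)/\sqrt2$ and $b=0$. Let $\Sigma=(I,I)/\sqrt2$, an $N\times2N$ matrix of norm one. The first hidden layer $z$ satisfies

$$\Sigma z=\frac{|x+y|}{2}=\frac{\mathbf 1+\zeta}{2\sqrt N}.$$

With $W=\mathbf 1^T\Sigma/\sqrt N$, $b'=-1/2$ and $v=1$ we obtain

$$\phi=\tfrac12\,(\bar\zeta)_+\in\mathcal M_F,\qquad\bar\zeta=\frac1N\sum_k\zeta_k .\tag{3}$$

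Next let $R\in\mathbb R^{N\times N}$ have $\|R\|\le1$, and let $\theta\in\{\pm1\}^N$. With

$$W=\frac{(R;-R)\Sigma}{\sqrt2},\qquad b'=-\frac{(R;-R)\mathbf 1}{2\sqrt{2N}},\qquad v=\frac{(\theta;\theta)}{\sqrt{2N}}$$

we obtain a network of width $2N$ computing

$$\phi=\frac1{4N}\sum_k\theta_k\,|(R\zeta)_k|\in\mathcal M_{\mathrm{op}}.\tag{4}$$

A distribution $\nu$ on $\{\pm1\}^N$ defines the Cayley graph $A_{\xi\xi'}=\nu(\xi\odot\xi')$. All its degrees are one. The characters diagonalize its Laplacian, with eigenvalues $1-\hat\nu(S)$, where $\hat\nu(S)=\mathbb E_\nu\prod_{k\in S}\zeta_k$. If node $\xi$ has feature $\xi/\sqrt N$, the messages (3) and (4) give every node the output $\mathbb E_\nu\phi$.

### A.6 Bounded Frobenius Norm (Theorem 3.3)

By Lemma 3.2, the input of unit $k$ in the second hidden layer has $\gamma_2$ norm at most $6\|W_{k\cdot}\|+|b'_k|$. The Cauchy-Schwarz inequality and the homogeneity of ReLU then give, on any finite set of features,

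$$\phi=\sum_k\lambda_k(\Psi_k)_+,\qquad\gamma_2(\Psi_k)\le1,\qquad\sum_k|\lambda_k|\le7 .\tag{5}$$

**Part (a), upper bound.** By Jackson's theorem, some polynomial $p$ of degree $k$ approximates $t_+$ on $[-1,1]$ within $O(1/k)$. Its Chebyshev coefficients are $O(1)$. The absolute values of the coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$.

If $\gamma_2(\Psi)\le1$, submultiplicativity therefore gives $\gamma_2(p(\Psi))=O(3^k)$, with $p$ applied entrywise. By (5), $K_\phi(\varepsilon)=O(1/k+\varepsilon3^k)$. We choose $k=\lceil\frac12\log_3(1/\varepsilon)\rceil$ and apply Theorem 3.1.

**Part (a), lower bound.** Let $k=\lceil\log_2(2/\varepsilon)\rceil$. By Bernstein's theorem, the uniform distance of $t_+$ from the polynomials of degree $k$ on $[-\frac12,\frac12]$ is $\Omega(1/k)$. By Hahn-Banach, there are probability measures $\tau,\tilde\tau$ on this interval with equal moments up to degree $k$ and

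$$\int t_+\,d(\tau-\tilde\tau)\ge c/k$$

for an absolute constant $c>0$.

Define $\nu$ by drawing $t\sim\tau$ and then independent signs $\zeta_1,\dots,\zeta_N$ of mean $t$. Define $\tilde\nu$ likewise from $\tilde\tau$. Then $\hat\nu(S)=\int t^{|S|}d\tau$. For $S\ne\emptyset$, the Laplacian eigenvalues of both Cayley graphs are at least $1/2$, and they differ by at most $2^{-k}$. So the second graph is an $\varepsilon$-spectral approximation of the first.

Since $\mathbb E|\bar\zeta-t|\le N^{-1/2}$, the message (3) has

$$\mathrm{err}\ge\tfrac12\big(c/k-2/\sqrt N\big).$$

This is at least $c/(4k)$ for $N=\lceil(4k/c)^2\rceil$.

**Part (b), upper bound.** Draw $m$ ordered pairs $(i_s,j_s)$ independently with probabilities $A_{ij}/\mathrm{vol}$. For each, add $\mathrm{vol}/(2m)$ to $\tilde A_{i_sj_s}$ and to $\tilde A_{j_si_s}$. Let

$$\Delta=\frac1{\mathrm{vol}}\sup_{\gamma_2(\Psi)\le1}\big|\langle A-\tilde A,\Psi_+\rangle\big| .$$

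The unit ball of $\gamma_2$ is closed under transposition. So $\Delta$ is at most the largest deviation of $\frac1m\sum_s(\Psi_{i_sj_s})_+$ from its mean.

Let $r_s$ be independent random signs. We apply symmetrization and the contraction principle (Ledoux & Talagrand, 1991), then Grothendieck's inequality with constant at most 2, and finally the maximal inequality for $4^n$ subgaussian sums:

$$\mathbb E\Delta\le\frac4m\,\mathbb E\sup_{\gamma_2(\Psi)\le1}\sum_sr_s\Psi_{i_sj_s}\le\frac8m\,\mathbb E\max_{f,g\in\{\pm1\}^n}\sum_sr_sf_{i_s}g_{j_s}\le8\sqrt{\frac{2n\log4}{m}} .$$

Setting rows of $\Psi$ to zero does not increase $\gamma_2$. We split the nodes by the sign of their deviation and use (5), and then do the same with the all-ones matrix. Writing $M_i$ and $\tilde M_i$ for the two outputs, this gives

$$\sum_i|d_iM_i-\tilde d_i\tilde M_i|\le14\Delta\,\mathrm{vol},\qquad\sum_i|d_i-\tilde d_i|\le2\Delta\,\mathrm{vol}.$$

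Since $|\tilde M_i|\le4$, we get $\mathrm{err}\le22\Delta$ for all $\phi\in\mathcal M_F$ and all features. Thus $m=O(n/\delta^2)$ suffices.

**Part (b), lower bound.** Let $A$ be complete with loops, and let $\tilde A$ have $m\le n^2/4$ nonzero entries. Use $\phi(x,y)=y_+$ and independent uniform features in $\{0,1\}$.

At least half of the rows of $\tilde A$ have at most $2m/n$ nonzero entries. An empty row has expected error $1/2$. A nonempty such row has

$$\|E_{i\cdot}\|^2\ge\frac n{2m}-\frac1n\ge\frac n{4m},$$

so Khintchine's inequality gives expected error $\Omega(\sqrt{n/m})$. Hence some choice of features has $\mathrm{err}=\Omega(\min\{1,\sqrt{n/m}\})$. ∎

This message needs only one hidden layer, so the bound also applies to the first row of the table. It gives the $\Omega(\varepsilon)$ entry as well. Take two nodes with features $0$ and $1$ and all weights $1/2$, and change the loops to $(1+\varepsilon)/2$ and the edge to $(1-\varepsilon)/2$.

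### A.7 Bounded Operator Norm (Theorem 3.4)

**Part (a).** Let $N_0$ be the power of two with $1/(4\varepsilon^2)\le N_0<1/(2\varepsilon^2)$, and put $N=2N_0$. Let $H$ be the orthogonal Hadamard matrix with entries $\pm N_0^{-1/2}$.

We define a distribution $\nu$ of $\zeta=(f,g)\in\{\pm1\}^N$. Draw $f$ uniformly and put $Z=Hf$. Given $f$, draw the signs $g_k$ independently with means $\frac12\sin Z_k$. Let $\tilde A$ be the Cayley graph of $\nu$. The complete graph $A$ is the Cayley graph of the uniform distribution.

*The spectrum.* For sets $S,T$ of coordinates of $f$ and $g$,

$$\hat\nu(S,T)=2^{-|T|}\,\mathbb E\Big[\prod_{l\in S}f_l\prod_{k\in T}\sin Z_k\Big].$$

If $S\neq\emptyset$, flip one $f_l$ with $l\in S$. This reverses the sign of the first product and moves each $Z_k$ by $2/\sqrt{N_0}$. Hence

$$|\hat\nu(S,T)|\le\frac{|T|\,2^{-|T|}}{\sqrt{N_0}}\le\frac1{2\sqrt{N_0}} .$$

If $S=\emptyset$ and $T\ne\emptyset$, expanding the sines gives

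$$\mathbb E\prod_{k\in T}\sin Z_k=(2\mathrm i)^{-|T|}\sum_{s\in\{\pm1\}^T}\Big(\prod_{k\in T}s_k\Big)\prod_l\cos t_l,\qquad t_l=\sum_{k\in T}s_kH_{kl}.$$

Here $\sum_lt_l^2=|T|$ and $|t_l|\le|T|/\sqrt{N_0}$. Since $|\cos t-e^{-t^2/2}|\le t^4/8$, each product of cosines is within $|T|^3/(8N_0)$ of $e^{-|T|/2}$. This constant cancels in the signed sum, so

$$|\hat\nu(\emptyset,T)|\le\frac{2^{-|T|}|T|^3}{8N_0}\le\frac1{2N_0}.$$

All nontrivial coefficients are therefore at most $\varepsilon$ in absolute value, and $\tilde A$ is an $\varepsilon$-spectral approximation of $A$.

*The message.* In (4), take the orthogonal map $R(f,g)=(Hf+g,\ Hf-g)/\sqrt2$. Let $\theta=1$ on the first block and $\theta=-1$ on the second. Writing $\operatorname{clip}$ for truncation to $[-1,1]$, we get

$$\phi=\frac{\sqrt2}{8N_0}\sum_kg_k\operatorname{clip}(Z_k).$$

The width is $4N_0\le2/\varepsilon^2$. Under the uniform distribution $\mathbb E\phi=0$. For the mean under $\nu$ we use

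$$\sin(z)\operatorname{clip}(z)\ge z^2-0.3z^4 .$$

Both sides are even, so it suffices to check three ranges:

- On $[0,1]$, the inequality follows from $z\sin z\ge z^2-z^4/6$.
- On $[1,\pi-1]$, the left side exceeds $5/6$, which is the maximum of the right side.
- Beyond $\pi-1$, the right side is below $-1$.

Since $\mathbb EZ_k^2=1$ and $\mathbb EZ_k^4\le3$, we obtain

$$\mathbb E_\nu\phi\ge\frac{\sqrt2}8\cdot\frac12\cdot\frac1{10}>\frac1{120}.$$

**Part (b).** There are $n$ four-wise independent uniform signs on a uniform sample space of size $N=O(n^2)$ (Alon et al., 1986). Regard them as vectors $\xi_1,\dots,\xi_n\in\{\pm1\}^N$ and set $x_i=\xi_i/\sqrt N$. The products $\xi_i\odot\xi_j$ for $i<j$ are orthogonal to each other and to $\mathbf 1=\xi_i\odot\xi_i$.

In (4), take $\theta=\mathbf 1$. Let $R$ be the orthogonal projection onto the span of the products with $i<j$ and $\tilde A_{ij}=0$. Then $\phi(x_i,x_j)=1/4$ if $i\ne j$ and $\tilde A_{ij}=0$, and $\phi(x_i,x_j)=0$ otherwise.

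Every output on $\tilde A$ is zero. The average output on $A$ is at least $\frac14(\frac12-\frac1n)\ge\frac1{16}$. ∎

### A.8 Lipschitz Messages (Theorem 3.5)

**Upper bound.** Let $q_r(y)$ be the center of the dyadic cube of side $2^{-r}$ containing $y$. The matrix $\phi(x,q_r(y))-\phi(x,q_{r-1}(y))$ has entries of size at most $\sqrt d\,2^{-r}$ and at most $2^{rd}$ distinct columns. Factoring through the indicator vector of the cube bounds its $\gamma_2$ norm by $\sqrt d\,2^{r(d/2-1)}$.

Take $\Psi(x,y)=\phi(x,q_J(y))$ and sum over $r\le J$. For $d\ge3$ this gives

$$K_\phi(\varepsilon)=O\big(2^{-J}+\varepsilon\,2^{J(d/2-1)}\big).$$

We choose $2^{-J}$ of order $\varepsilon^{2/d}$ and apply Theorem 3.1.

**Lower bound.** By monotonicity we may assume $\varepsilon\le1/4$. Let $N$ be a power of two with $\varepsilon^{-2}\le N<2\varepsilon^{-2}$. Choose $N$ points of $[0,1]^d$ at mutual distance at least $2\eta$, with $\eta\le1$ of order $N^{-1/d}$.

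On pairs of these points set $\phi=\eta H_0$, where $H_0$ is a Hadamard matrix with entries $\pm1$. This function is 1-Lipschitz. By McShane's extension and truncation, it extends to a 1-Lipschitz function with $\|\phi\|_\infty=\eta$.

The matrix $Q=H_0/N^2$ has $\|Q\|_1=1$ and $\langle Q,\phi\rangle=\eta$. Since $\|H_0\|=\sqrt N$, it also satisfies $|\langle Q,\Psi\rangle|\le\varepsilon\gamma_2(\Psi)$ for every $\Psi$. Hence $K_\phi(\varepsilon)\ge\eta$, and Theorem 3.1 gives $\omega_\phi(\varepsilon)\ge\eta/28=\Omega(\varepsilon^{2/d})$. ∎
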